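\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\wc}{\bar{\mathbb{E}}^{\mathrm{wc}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bR}{\mathbf{R}}

\title{The price of small blocks in monotone aggregation of multiscale CUSUM statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $p$-variate Gaussian data stream is often monitored by computing CUSUM statistics in single coordinates, or in small blocks of coordinates, and combining them through an increasing function. We determine the best worst-case response delay that this strategy can achieve. We allow all scales simultaneously, and within a block we allow alternatives whose entries have either a common sign or unspecified signs. For blocks of size at most $d$, a mean change of Euclidean norm at least $\beta\le 1$ and patience $\gamma\in[(p/\beta)^8,e^p]$, the minimax delay is of order
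\[
\frac{\sqrt{p\log\gamma}}{\beta^2}\Bigl(1+\frac1d\log\frac{p}{\log\gamma}\Bigr).
\]
The first factor is the minimax rate over all procedures. Within our class, blocks of size of order $\log(p/\log\gamma)$ are therefore necessary and sufficient to attain it. We also find the exact constant for one-sided coordinatewise statistics and a known change of fixed norm that is spread evenly over the coordinates. If $\log\log p\ll\log\gamma\ll p$, then the best monotone aggregation is slower than Page's procedure by the factor $\{1+o(1)\}\log(p/\log\gamma)$, and a suitably tuned sum attains this.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

When a large network of sensors is monitored, an event may shift the mean of very many series by amounts that are too small to notice in any one of them. Evidence then has to be pooled. A basic design question is whether each series may first summarise its own past, or whether different series have to be examined over a common stretch of time.

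The first option has a long history. One runs the CUSUM recursion of \citet{Page1954} in each coordinate, and raises an alarm when an increasing function of the results is large. Proposals for this function include the sum \citep{Mei2010}, thresholded and transformed sums \citep{LZM2019,Chan2017}, votes \citep{FBL2018} and higher criticism \citep{GKX2024}. The second option is taken by the moving-window methods of \citet{XS2013} and \citet{Chan2017}, and by the grid-based method of \citet{Moen2025}.

The \texttt{ocd} algorithm of \citet{CWS2022} contains both. Its \emph{diagonal} statistics are coordinatewise CUSUMs at many scales and of both signs. Its \emph{off-diagonal} statistics impose the tail length selected in one coordinate on all of the others; they are introduced to detect dense changes, and they are the reason for the algorithm's quadratic cost in the dimension. \citet{CWS2022} give informal reasons for not simply adding up the diagonal statistics. This leaves open how much is lost by the best possible use of the diagonal statistics and, if something is lost, how many coordinates have to share a tail length to recover it. We answer both questions for monotone aggregation rules.

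We work in their model. The observations $X_1,X_2,\ldots$ are independent, with $X_n\sim\mathcal N_p(0,I_p)$ for $n\le z$ and $X_n\sim\mathcal N_p(\theta,I_p)$ for $n>z$. We write $\mathbb P_{z,\theta}$ for their law, and $\mathbb P_0$ when $\theta=0$. A procedure is an extended stopping time $N\ge1$. Its \emph{patience} is $\mathbb E_0(N)$, and its \emph{worst-case response delay} \citep{Lorden1971} is
\[
\wc_\theta(N):=\sup_{z\in\mathbb N_0}\operatorname{ess\,sup}\mathbb E_{z,\theta}\{(N-z)_+\mid X_1,\ldots,X_z\}.
\]
For a required patience $\gamma$, we write throughout
\[
L:=\log\gamma\qquad\text{and}\qquad\lambda:=\log(p/L).
\]

Our main result concerns procedures that split the coordinates into blocks of size at most $d$, and aggregate CUSUM statistics from these blocks by an increasing function, which may depend on time. The statistics may be taken against any alternatives within a block whose entries have a common sign or unspecified signs. Section~\ref{Sec:Method} gives the definition, which includes a mild regularity condition. If $\beta\le1$ and $(p/\beta)^8\le\gamma\le e^p$, then the minimax worst-case delay of such procedures over $\{\|\theta\|_2\ge\beta\}$ is of order $\beta^{-2}\sqrt{pL}\,(1+\lambda/d)$, whereas without the restriction it is of order $\beta^{-2}\sqrt{pL}$. In particular, when $\gamma$ is a large power of $p$, diagonal statistics lose a factor of order $\log p$, however many scales are used, and they need lose no more than this. The loss disappears when about $\log p$ coordinates share a tail length, and not before.

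Our second result is asymptotically exact. Suppose that $\theta=\vartheta p^{-1/2}(1,\ldots,1)^\top$ is known, with $\vartheta\le1$, and that only the coordinatewise CUSUMs for upward shifts are used. If $\lambda\to\infty$ and $\log(\lambda/\vartheta)=o(L)$, then the best delay is $\{2+o(1)\}L\lambda/\vartheta^2$. For fixed $\vartheta$, this is $\lambda$ times the classical optimum of \citet{Lorden1971}. It is attained by a plain sum, at a scale close to $\vartheta\sqrt{2/L}$, which is far larger than the true coordinatewise change.

For fixed $p$, the sum of correctly specified CUSUMs is first-order optimal as $\gamma\to\infty$ \citep{Mei2010}; second-order optimality for fixed $p$ is studied by \citet{FS2016}. The work closest to ours is \citet[Theorem~3 and the remarks after it]{Chan2017}. He lets $p$ grow, and proves that a particular transformed sum of CUSUMs is optimal for sparse changes that do not occur too early. He explains this proviso by noting that unaffected CUSUMs depress the total until they have reached stationarity. The same effect drives our lower bounds. It is related to the inertia of control charts \citep{WM2005}, and to the logarithmic time that a product of many Markov chains needs to mix \citep{BLY2006}. That the zero state is the worst case for increasing functions of CUSUMs is recorded in \citet[Lemma~1]{FBL2018}.

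What has to be shown here is that no choice of scales and of aggregating function avoids the effect. The statistics of a block form a partially ordered, infinite-dimensional state, and their laws before and after the change are easy to tell apart by non-monotone tests. We therefore prove change-of-measure inequalities that hold only for increasing functions. The idea is that, under the null, old data occasionally raise the statistics by more than a small drift could, and that this pays for most of the likelihood ratio.

Section~\ref{Sec:Method} defines the procedures and Section~\ref{Sec:Theory} states the results. These are proved in Section~\ref{Sec:Proofs}, with supporting lemmas in Section~\ref{Sec:Aux}.

\subsection{Notation}

Let $\mathbb N_0:=\mathbb N\cup\{0\}$, $[p]:=\{1,\ldots,p\}$ and $x_+:=x\vee0$. Coordinates of vectors are written as superscripts, $v^B$ is the restriction of $v$ to $B\subseteq[p]$, and $|v|$ is the vector of absolute values. Inequalities between vectors or functions hold entrywise, and `increasing' is meant in the weak sense. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes a universal constant whose value may change between appearances.

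\section{Monotone aggregation procedures}
\label{Sec:Method}

\subsection{The class of procedures}

Write $S_{n,h}:=\sum_{i=n-h+1}^nX_i$. For $v\in\mathbb R^p$, define
\[
R_{n,v}:=\max_{0\le h\le n}\Bigl(v^\top S_{n,h}-\frac{h\|v\|_2^2}2\Bigr),\qquad
R^\pm_{n,v}:=\max_{0\le h\le n}\Bigl(|v|^\top|S_{n,h}|-\frac{h\|v\|_2^2}2\Bigr).
\]
The first is Page's statistic for the alternative $v$, and the second is its maximum over all changes of the signs of the entries of $v$. When $v$ is $b$ times the $j$th standard basis vector, $R_{n,v}$ is the diagonal statistic $R^j_{n,b}$ of \citet{CWS2022}.

Fix a partition of $[p]$ into blocks. Let $\mathcal V$ be the set of non-zero vectors with non-negative rational entries that are supported within a single block. The \emph{state} at time $n$ is
\[
\bR_n:=(R_{n,v},R_{n,-v},R^\pm_{n,v})_{v\in\mathcal V}.
\]
The statistics are continuous in $v$, so nothing is lost by using rational vectors. A \emph{monotone procedure} has the form
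\[
N=\inf\{n\in\mathbb N:\bR_n\in U_n\},
\]
where each $U_n$ is a Borel set with an increasing indicator function. As a regularity condition, we require either that the procedure involves only finitely many $v$, or that $\{\bR_n\in U_n\}$ is a closed set of values of $(X_1,\ldots,X_n)$ for every $n$. The procedure is \emph{homogeneous} if $U_n$ does not depend on $n$.

Let $\mathcal M_d(\gamma)$ be the class of monotone procedures with blocks of size at most $d$ and patience at least $\gamma$. Let $\mathcal M^+(\gamma)\subseteq\mathcal M_1(\gamma)$ consist of those that use only the statistics $R^j_{n,b}$ with $b>0$.

The case $d=1$ covers sums, maxima, thresholded sums, order statistics and votes of diagonal statistics. Since suprema over scales are increasing, it also covers sums and maxima of the univariate generalised likelihood ratio statistics computed by \citet{REFR2023}. For larger $d$, one may use the generalised likelihood ratio statistic of each block, with or without constraints on the norm or the sparsity of the change.

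\subsection{Two examples}

Our upper bounds use the following homogeneous procedures. For the first, split $[p]$ as evenly as possible into $\lceil p/d\rceil$ blocks, whose sizes then lie in $[d/2,d]$. Given $w\in\mathbb N$, set
\[
G_n^B:=\frac{|B|}{16}\vee\max_{0\le h\le n}\frac{w\|S^B_{n,h}\|_2^2}{(h+w)^2},\qquad G_n:=\sum_BG_n^B,\qquad g:=\lim_{n\to\infty}\mathbb E_0(G_n),
\]
and
\[
N^{\mathrm{block}}:=\inf\bigl\{n:\sqrt{G_n}\ge\sqrt g+\sqrt{2L}\bigr\}.
\]
Here the tail sums are compared with a linear boundary, in the manner of \citet{BDE1975}. The procedure is monotone, because the maximum over $h$ in $G_n^B$ equals
\[
\sup\bigl\{w\|v\|_2^2/4:\ v\in\mathcal V\text{ is supported in }B\text{ and }R^\pm_{n,v}>w\|v\|_2^2/2\bigr\},
\]
where $\sup\emptyset:=0$. It uses infinitely many alternatives, and we make no claim that it can be run with bounded storage.

The second is a two-sided form of the procedure of \citet{Mei2010}. Given $b>0$, let $e_b:=\lim_{n\to\infty}\mathbb E_0(R^1_{n,b})$ and
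\[
N^{\mathrm{sum}}:=\inf\Bigl\{n:\sum_{j=1}^p(R^j_{n,b}+R^j_{n,-b})\ge2pe_b+16\sqrt{pL}\Bigr\}.
\]
It stores $2p$ numbers and needs $O(p)$ operations per observation.

\section{Theoretical analysis}
\label{Sec:Theory}

\subsection{Unknown direction of change}
\label{SubSec:Unknown}

We begin with the lower bound.

\begin{thm}
\label{Thm:Lower}
There is a universal constant $c>0$ with the following property. Let $p\ge2$, $d,s\in[p]$, $\beta\in(0,1]$ and $(p/\beta)^8\le\gamma\le e^p$. For every $N\in\mathcal M_d(\gamma)$, there is a vector $\theta$ with exactly $s$ non-zero entries, each equal to $\pm\beta/\sqrt s$, such that
\[
\wc_\theta(N)\ge\frac c{\beta^2}\min\Bigl\{s,\ \sqrt{pL}\Bigl(1+\frac\lambda d\Bigr)\Bigr\}.
\]
If $N$ is homogeneous, then the same bound holds for $\mathbb E_{0,\theta}(N)$.
\end{thm}

The second term in the minimum is never larger than $2p$. The next result shows that it has the right order.

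\begin{thm}
\label{Thm:Upper}
There are universal constants $C_1,C_2$ with the following property. Let $d\in[p]$, $\beta\in(0,1]$ and $e\le\gamma\le e^p$, and take $w:=\lceil C_1\sqrt{pL}/\beta^2\rceil$. Then $N^{\mathrm{block}}\in\mathcal M_d(\gamma)$, and whenever $\|\theta\|_2\ge\beta$,
\[
\wc_\theta(N^{\mathrm{block}})\le\frac{C_2\sqrt{pL}}{\beta^2}\Bigl(1+\frac\lambda d\Bigr).
\]
\end{thm}

\begin{cor}
\label{Cor:Minimax}
Under the conditions of Theorem~\ref{Thm:Lower}, and up to universal constants,
\[
\inf_{N\in\mathcal M_d(\gamma)}\sup_{\|\theta\|_2\ge\beta}\wc_\theta(N)\asymp\frac{\sqrt{pL}}{\beta^2}\Bigl(1+\frac\lambda d\Bigr),
\qquad
\inf_{N:\,\mathbb E_0(N)\ge\gamma}\ \sup_{\|\theta\|_2\ge\beta}\wc_\theta(N)\asymp\frac{\sqrt{pL}}{\beta^2}.
\]
\end{cor}

The second rate is the familiar one for testing a Gaussian mean at level $1/\gamma$, and we include it as a benchmark. Informally, the extra factor arises as follows. To register the change, a block statistic must typically look back about $w\asymp\sqrt{pL}/\beta^2$ steps. The chance that it looks back $t\gg w$ steps is then exponentially small in $dt/w$, but no smaller. After an unusually quiet history, the aggregate falls short of its stationary value by a corresponding fraction. No alarm is raised until that fraction drops to about $\sqrt{L/p}$.

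These results put a value on the off-diagonal statistics of \citet{CWS2022}. For a change at $z=0$ with effective sparsity at least two, their Proposition~7 bounds the expected delay of their variant \texttt{ocd}$'$ by $C\sqrt{pL}/\beta^2$ under our conditions. By Theorem~\ref{Thm:Lower}, every homogeneous monotone use of the diagonal statistics is slower, for some dense $\theta$, by a factor of order at least $1+\lambda$. On the other hand, their bound on the worst-case delay grows linearly in the effective sparsity, and Theorem~\ref{Thm:Upper} shows that diagonal statistics alone achieve $\sqrt{pL}\,(1+\lambda)/\beta^2$. For changes with no large coordinate, even the plain sum does so.

\begin{prop}
\label{Prop:Sum}
Let $\beta\in(0,1]$, $e\le\gamma\le e^p$ and $b:=\lceil125\sqrt{pL}/\beta^2\rceil^{-1/2}$. Then $N^{\mathrm{sum}}\in\mathcal M_1(\gamma)$, and $\wc_\theta(N^{\mathrm{sum}})\le C\beta^{-2}\sqrt{pL}\,(1+\lambda)$ whenever $\|\theta\|_2\ge\beta$ and $\|\theta\|_\infty\le b/4$.
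\end{prop}

The scale here is of order $\beta/(pL)^{1/4}$. It differs from the scale $\beta/\sqrt p$ used for Mei's method in the numerical comparison of \citet{CWS2022}.

\subsection{Known direction of change}
\label{SubSec:Known}

The loss persists when $\theta$ is known, and in that case we can identify it exactly.

\begin{thm}
\label{Thm:Sharp}
Let $\theta=\vartheta p^{-1/2}(1,\ldots,1)^\top$. Let $\vartheta\in(0,1]$ and $\gamma$ depend on $p$ in such a way that $\lambda\to\infty$ and $\log(\lambda/\vartheta)=o(L)$ as $p\to\infty$. Then
\[
\inf_{N\in\mathcal M^+(\gamma)}\wc_\theta(N)=\{1+o(1)\}\,\frac{2\log\gamma}{\vartheta^2}\,\log\frac p{\log\gamma}.
\]
This value is attained by thresholding $\sum_{j=1}^pR^j_{n,b}$ at a single scale $b=\{1+o(1)\}\vartheta\sqrt{2/L}$.
\end{thm}

The conditions hold, for instance, when $\vartheta$ is fixed and $\gamma$ is any positive power of $p$. Thus, in this problem, neither non-linear aggregation nor the use of several scales improves on a well-tuned sum to first order.

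\subsection{Scope of the results}

The lower bounds concern the worst-case delay, and for homogeneous procedures also a change at time zero. They say nothing about a late change that follows a typical history. They do not apply to moving windows, to Shiryaev--Roberts statistics, to rules that use past states, or to the off-diagonal statistics of \texttt{ocd}. For $d=1$, the state contains every coordinatewise CUSUM. For $d\ge2$, it omits the individual CUSUMs in directions of mixed sign, and we do not know whether including them would alter the dependence on $d$.

\section{Proofs of main results}
\label{Sec:Proofs}

It is convenient to read the data backwards. Under $\sP_\theta$, let $(S_h)_{h\in\mathbb N_0}$ be a random walk from zero with $\mathcal N(\theta,I)$ increments, in the dimension of $\theta$, and let $(\mathcal F_h)$ be its natural filtration. Define $\tilde\bR_n$ in the same way as $\bR_n$, with $S_h$ in place of $S_{n,h}$. Then $\tilde\bR_n$ has the law of $\bR_n$ under $\mathbb P_{0,\theta}$, and it increases with $n$.

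A \emph{test function} is a bounded, non-negative, increasing Borel function $f$ of the state, or of the part of the state that belongs to one block. We write $f_n:=f(\tilde\bR_n)$, and $\|Z\|_{L_r}:=(\sE_0|Z|^r)^{1/r}$. Lemmas~\ref{Lemma:Reduction} and~\ref{Lemma:Tensor} reduce both lower bounds to a comparison, within one block, of $f_t$ under the alternative with $f_T$ under the null, for some $T\ge t$.

\subsection{Proofs from Section~\ref{SubSec:Unknown}}

The following proposition is the main step towards Theorem~\ref{Thm:Lower}. A direct application of the Cauchy--Schwarz inequality would give a bound with $t$ in place of $1+td/\Lambda$.

\begin{prop}
\label{Prop:Block}
There is a universal constant $C_0\ge1$ with the following property. Let $t=2^K$ with $K\in\mathbb N_0$, and let $\pi$ be a symmetric distribution on $[-t^{-1/2},t^{-1/2}]$ with variance $\mu^2$. If $\Lambda\ge d\vee C_0$ and $t\mu^2\le e^{-\Lambda}$, then every test function on a block of size $d$ satisfies
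\[
\int\sE_\theta(f_t)\,d\pi^{\otimes d}(\theta)\le\bigl\{1+C_0d\mu^4(1+td/\Lambda)^2\bigr\}\|f_{3t}\|_{L_2}.
\]
\end{prop}

\begin{proof}
Let $c^j_n(u):=\cosh(uS^j_n)e^{-nu^2/2}$. The left-hand side is $\sE_0(\ell f_t)$, where $\ell:=\prod_j\ell^j$ and $\ell^j:=\int c^j_t(u)\,d\pi(u)$. We have
\begin{equation}
\label{Eq:Basic}
\ell\ge1-dt\mu^2/2,\qquad\text{and}\qquad\|c^j_n(u)-1\|_{L_{24}}\le Cnu^2\quad\text{when }nu^2\le1.
\end{equation}
The second bound holds because $|\cosh(xy)e^{-x^2/2}-1|\le x^2\cosh y$ for $|x|\le1$.

\medskip
\underline{Step 1: a filtration in one coordinate.} In this step we omit the index $j$. For $0\le l<K$ and $0\le k\le K$, define
\[
\omega_l:=\max_{2^l<h\le2^{l+1}}|S_h-S_{2^l}|,\qquad\Omega_k:=\frac{|S_{2^k}|}{2^k}\vee\max_{k\le l<K}\frac{\omega_l}{2^l}.
\]
By the triangle inequality, $\Omega_k$ decreases with $k$, and
\begin{equation}
\label{Eq:Cone}
|S_h|\le2h\Omega_k\qquad\text{for }2^k\le h\le t.
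\end{equation}
The maximal inequality $\sP_0(\omega_l>y)\le2\exp(-y^2/2^{l+1})$ gives
\begin{equation}
\label{Eq:OmegaTail}
\sP_0(\Omega_k>x2^{-k/2})\le5e^{-x^2/2}\qquad\text{for }x\ge3.
\end{equation}
For $0\le i\le K$, set $a_i:=3\cdot2^{-i/2}$ and
\[
J_i:=\min\{k\ge i:\Omega_k\le a_i\}\wedge K,\qquad\mathcal G_i:=\sigma\bigl(J_i,(S_h)_{h\le2^{J_i}}\bigr),\qquad Y_i:=\Omega_i\vee a_i.
\]
For $k\ge i$, the event $\{J_i=k\}$ is the intersection of an event in $\mathcal F_{2^k}$ with
\[
E_{i,k}:=\{\omega_l\le a_i2^l\text{ for all }k\le l<K\},
\]
and $E_{i,k}$ depends only on the increments after time $2^k$. On $\{J_i=k\}$, both $Y_i$ and $J_{i-1}\le k$ are determined by $(S_h)_{h\le2^k}$. Hence $(\mathcal G_i)$ is a filtration to which $(Y_i)$ is adapted, and $\mathcal G_K=\mathcal F_t$.

Let $tu^2\le1$. Since $\sP_u(E_{i,k})$ is even in $u$, we have on $\{J_i=k\}$ that
\begin{equation}
\label{Eq:CondLR}
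\sE_0\{c_t(u)\mid\mathcal G_i\}=c_{2^k}(u)\,\frac{\sP_u(E_{i,k})}{\sP_0(E_{i,k})}.
\end{equation}
The events $\{\omega_l>a_i2^l\}$ are independent. The $l$th of them is symmetric, depends on $2^l$ increments, and has null probability at most $2\exp(-4\cdot2^{l-i})$. Therefore $\sP_0(E_{i,k})\ge1/2$. Moreover, by~\eqref{Eq:Basic} and the Cauchy--Schwarz inequality,
\[
|\sP_u(E_{i,k})-\sP_0(E_{i,k})|\le\sum_{l=i}^{K-1}\|c_{2^l}(u)-1\|_{L_2}\,\sP_0(\omega_l>a_i2^l)^{1/2}\le C2^iu^2.
\]
By~\eqref{Eq:OmegaTail}, $\sP_0(J_i=k)\le5\exp(-2^{k-i})$. Thus, by H\"older's inequality,
\[
\|c_{2^{J_i}}(u)-1\|_{L_{12}}\le\sum_{k=i}^KC2^ku^2\,\sP_0(J_i=k)^{1/24}\le C2^iu^2.
\]
Substituting these bounds into~\eqref{Eq:CondLR} and integrating over $u$, we obtain
\begin{equation}
\label{Eq:OneCoord}
\|\sE_0(\ell^j\mid\mathcal G^j_i)-1\|_{L_{12}}\le C2^i\mu^2=:\delta_i.
\end{equation}

\medskip
\underline{Step 2: a common level for the block.} From now on, $\mathcal G_i$ is generated by all the $\mathcal G_i^j$, and $Y_i:=(Y_i^j)_j$. By independence, $\sE_0(\ell\mid\mathcal G_i)=\prod_j(1+Z_j)$, where the $Z_j$ are independent and centred, with $\|Z_j\|_{L_{12}}\le\delta_i$. The Marcinkiewicz--Zygmund inequality gives $\|\sum_jZ_j\|_{L_{12}}\le C\sqrt d\,\delta_i$. If $C_0$ is large, then $d^{3/2}\delta_i\le C\Lambda^{3/2}e^{-\Lambda}\le1$, so the terms of degree at least two in the product have total norm at most $d^2\delta_i^2\le\sqrt d\,\delta_i$. Hence
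\[
\|\sE_0(\ell\mid\mathcal G_i)-1\|_{L_{12}}\le C\sqrt d\,2^i\mu^2.
\]
Define a stopping time for $(\mathcal G_i)$ by
\[
I:=\min\{i:t\|Y_i\|_2^2\le\Lambda/1530\}\wedge K,
\]
and let $\bar\ell:=\sE_0(\ell\mid\mathcal G_I)$. By~\eqref{Eq:OmegaTail}, $\sE_0\exp\{2^i(Y_i^j)^2/4\}\le C$, so $\sP_0(I>i)\le\exp\{Cd-2^i\Lambda/(6120t)\}$. It follows that
\begin{equation}
\label{Eq:lbar}
\|\bar\ell-1\|_{L_6}\le C\sqrt d\,\mu^2\sum_{i=0}^K2^i\,\sP_0(I\ge i)^{1/12}\le C\varepsilon,\qquad\text{where }\varepsilon:=\sqrt d\,\mu^2\Bigl(1+\frac{td}\Lambda\Bigr).
\end{equation}

\medskip
\underline{Step 3: old data can cover what has not been revealed.} On $\{I<K\}$, form a state $\bR^*$ from $\tilde\bR_{2^I}$ by replacing each of the three entries indexed by $v$ by its maximum with
\[
\rho_v:=2tv^\top Y_I-t\|v\|_2^2/2.
\]
On $\{I=K\}$, let $\bR^*:=\tilde\bR_t$. Then $F:=f(\bR^*)$ is $\mathcal G_I$-measurable. By~\eqref{Eq:Cone}, for $2^I\le h\le t$,
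\[
v^\top|S_h|-h\|v\|_2^2/2\le(h/t)\rho_v\le(\rho_v)_+.
\]
Since states are non-negative, it follows that $F\ge f_t$.

On $\{I<K\}$, consider the event $W$ that, for every $j$,
\[
6tY_I^j\le S^j_{2t}-S^j_t\le7tY_I^j\qquad\text{and}\qquad S^j_{3t}-S^j_{2t}\le-15tY_I^j.
\]
On $W$ we have $S_{2t}\ge4tY_I$ and $S_{3t}\le-6tY_I$. Taking $h=2t$ or $h=3t$ shows that each entry of $\tilde\bR_{3t}$ indexed by $v$ is at least $(\rho_v)_+$, and so $f_{3t}\ge F$. Writing $y_j:=\sqrt tY_I^j\ge3$, we have
\[
\sP_0(W\mid\mathcal F_t)\ge\prod_jy_j\phi(7y_j)\cdot y_j\phi(16y_j)\ge e^{-153t\|Y_I\|_2^2}\ge e^{-\Lambda/10}=:\eta.
\]
Since $f_{3t}\ge f_t$ always, and $F=f_t$ on $\{I=K\}$, we conclude that
\begin{equation}
\label{Eq:Cover}
0\le\eta(F-f_t)\le\sE_0(f_{3t}\mid\mathcal F_t)-f_t.
\end{equation}

\medskip
\underline{Step 4: conclusion.} Using first $\sE_0(\ell F)=\sE_0(\bar\ell F)$ and then~\eqref{Eq:Cover},
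\[
\sE_0(\ell f_t)=\sE_0(\bar\ell f_t)+\sE_0\{(\bar\ell-\ell)(F-f_t)\}\le\sE_0(\bar\ell f_{3t})+\sE_0\bigl[\{(1-\eta)\bar\ell-\ell\}(F-f_t)\bigr].
\]
Since $dt\mu^2\le\Lambda e^{-\Lambda}\le\eta$, the first part of~\eqref{Eq:Basic} gives
\[
(1-\eta)\bar\ell-\ell\le|\bar\ell-1|-\eta/2\le4\eta^{-2}|\bar\ell-1|^3.
\]
Also, $F-f_t\le\eta^{-1}\sE_0(f_{3t}\mid\mathcal F_t)$. By the Cauchy--Schwarz inequality, the identity $\sE_0\bar\ell=1$ and~\eqref{Eq:lbar},
\[
\sE_0(\ell f_t)\le\bigl(\|\bar\ell\|_{L_2}+4\eta^{-3}\|\bar\ell-1\|_{L_6}^3\bigr)\|f_{3t}\|_{L_2}\le(1+C\varepsilon^2+C\eta^{-3}\varepsilon^3)\|f_{3t}\|_{L_2}.
\]
Finally, $\varepsilon\le2\sqrt\Lambda e^{-\Lambda}\le\eta^3$ when $C_0$ is large, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
Let $D:=\beta^{-2}\min\{s,\sqrt{pL}(1+\lambda/d)\}$, and let $c_1\in(0,1/8]$ be a small universal constant. Every delay in the statement is at least one, so we may assume that $c_1D\ge1$. Let $t$ be the largest power of two not exceeding $c_1D$.

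Let $\pi$ put mass $s/(2p)$ on each of $\pm\beta/\sqrt s$, and its remaining mass on zero. It is supported in $[-t^{-1/2},t^{-1/2}]$, its variance is $\mu^2=\beta^2/p$, and
\[
m:=t\mu^2\le c_1\sqrt{L/p}\,(1+\lambda/d).
\]
We claim that every test function of the full state satisfies
\begin{equation}
\label{Eq:Full}
\int\sE_\theta(f_t)\,d\pi^{\otimes p}(\theta)\le\gamma^{1/8}\|f_{3t}\|_{L_2}.
\end{equation}

Suppose first that $\lambda\le4(d\vee C_0)$. Here the usual second moment argument \citep[e.g.][]{IS2003} is enough. In the notation of the previous proof,
\[
\|\ell^j\|_{L_2}^2=\iint\cosh(tuu')\,d\pi(u)\,d\pi(u')\le1+m^2,
\]
and $pm^2\le c_1^2(1+4C_0)^2L$. For small $c_1$, the claim follows from the Cauchy--Schwarz inequality and $f_t\le f_{3t}$.

Otherwise, let $\Lambda:=\lambda/4\ge d\vee C_0$. Then $m\le2c_1\lambda e^{-\lambda/2}\le e^{-\Lambda}$ and $md/\Lambda\le5c_1\sqrt{L/p}$. Applying Proposition~\ref{Prop:Block} to each block, and then Lemma~\ref{Lemma:Tensor}, gives the claim with the constant
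\[
\exp\{2C_0p(\mu^4+m^2d^2/\Lambda^2)\}\le\exp(2C_0/p+50C_0c_1^2L).
\]
Since $L\ge1$ and $p\ge e^\lambda\ge e^{4C_0}$, this is at most $\gamma^{1/8}$ for small $c_1$. This proves~\eqref{Eq:Full}.

Now take $f$ from Lemma~\ref{Lemma:Reduction} with $T=3t$, so that $\|f_{3t}\|_{L_2}^2\le6t/\gamma$. The mode of the $\mathrm{Bin}(p,s/p)$ distribution is $s$, so $\pi^{\otimes p}$ gives mass at least $1/(p+1)$ to vectors with exactly $s$ non-zero entries. One such vector therefore satisfies
\[
t\,\sE_\theta(f_t)\le\sqrt6\,(p+1)t^{3/2}\gamma^{-3/8}\le1/2,
\]
where we used $t\le c_1p/\beta^2$ and $\gamma\ge(p/\beta)^8$. By Lemma~\ref{Lemma:Reduction}, the relevant delay is at least $t/2\ge c_1D/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
We write $G^B_n$ and $G_n$ also for the statistics computed from the walk $(S_h)$, allowing $n=\infty$. In one coordinate, $\sP_0\{\sup_h|S_h|/(h+w)>x\}\le2e^{-2wx^2}$, so $\sE_0\sup_hwS_h^2/(h+w)^2\le1$. Hence $g=\sE_0(G_\infty)\le2p$.

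Since $\sqrt{wh}/(h+w)\le1/2$, each $(G_n^B)^{1/2}$ is a $(1/2)$-Lipschitz function of the increments in its block. The blocks are disjoint, so $\sqrt{G_n}$ is also $(1/2)$-Lipschitz. The Gaussian concentration and Poincar\'e inequalities \citep{BLM2013} then give
\begin{equation}
\label{Eq:Conc}
\sP_0\bigl(\sqrt{G_n}\ge\sqrt g+\sqrt{2L}\bigr)\le\gamma^{-4}\le\frac1{4\gamma},\qquad\mathrm{Var}_\theta\bigl(\sqrt{G_n}\bigr)\le\frac14.
\end{equation}
The patience bound follows from Lemma~\ref{Lemma:Renewal}.

Let $t:=\lceil256w(1+\lambda/d)\rceil$. We first compare $\sE_0(G_t)$ with $g$. The variable $V:=\sup_{h\ge t}\sqrt w\|S_h^B\|_2/h$ is $\sqrt{w/t}$-Lipschitz. By Doob's inequality for the reversed martingale $(S_h/h)$, it satisfies $\sE_0V^2\le4w|B|/t\le|B|/64$. Thus $\sP_0(V>x)\le e^{-tx^2/(8w)}$ for $x\ge\sqrt{|B|}/4$, and
\[
\sE_0(G^B_\infty-G^B_t)\le\sE_0\Bigl(V^2-\frac{|B|}{16}\Bigr)_+\le\frac{8w}te^{-|B|t/(128w)}\le e^{-\lambda}.
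\]
Summing over the blocks, $\sE_0(G_t)\ge g-L$.

Next we bound the effect of the drift. By time inversion of Brownian motion, under $\sP_\theta$ the sequence $\|S^B_h/h\|_2^2$ is distributed as a squared Bessel process of dimension $|B|$, started from $\|\theta^B\|_2^2$ and observed at the times $1/h$. This process is the sum of two independent squared Bessel processes, one of dimension $|B|$ started from zero, and one of dimension zero started from $\|\theta^B\|_2^2$ (\citealp{SW1973}; \citealp[Chapter~XI, Theorem~1.2]{RY1999}). The second is non-negative and has constant mean. Hence the law of $(\|S_h^B\|_2^2)_h$ under $\sP_\theta$ is the law of $(\|S_h^B\|_2^2+h^2Z_h)_h$ under $\sP_0$, where $(Z_h)$ is non-negative, independent of the walk, and has mean $\|\theta^B\|_2^2$.

Let $\tau$ maximise $\|S_h^B\|_2/(h+w)$ over $h\le t$, and consider the event
\[
E:=\Bigl\{\|S_w^B\|_2^2\ge\frac{w|B|}4\Bigr\}\cap\Bigl\{\max_{h\le w/256}\|S_h^B\|_2^2<\frac{w|B|}{16}\Bigr\}.
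\]
The Paley--Zygmund and Doob inequalities give $\sP_0(E)\ge3/16-1/16=1/8$. On $E$, we have $G_t^B=w\|S^B_\tau\|_2^2/(\tau+w)^2$ and $\tau>w/256$. In the above coupling the statistic never decreases, and on $E$ it increases by at least $wZ_\tau/257^2$. Therefore
\[
\sE_\theta(G_t)\ge g-L+\frac{w\|\theta\|_2^2}{8\cdot257^2}\ge g+18\sqrt{pL}\ge\Bigl(\sqrt g+\sqrt{2L}+\frac32\Bigr)^2,
\]
provided that $C_1$ is large; here we used $g\le2p$ and $1\le L\le p$. By the variance bound in~\eqref{Eq:Conc}, $\sE_\theta\sqrt{G_t}\ge\sqrt g+\sqrt{2L}+1$, and $\sqrt{G_t}$ reaches the threshold with probability at least $3/4$. Lemma~\ref{Lemma:Renewal} now bounds the delay by $4t/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Minimax}]
The first statement follows from Theorem~\ref{Thm:Lower} with $s=p$ and Theorem~\ref{Thm:Upper}. The upper bound in the second is Theorem~\ref{Thm:Upper} with $d=p$. For the remaining bound, let $N$ have patience at least $\gamma$ and let $t:=\lfloor c_1\sqrt{pL}/\beta^2\rfloor$, which we may assume to be positive. As in the proof of Lemma~\ref{Lemma:Reduction}, there is a $z$ with $\mathbb P_0(N\le z+t\mid N>z)\le t/\gamma$. The second moment calculation in the proof of Theorem~\ref{Thm:Lower}, with $s=p$, gives a $\theta$ of norm $\beta$ such that $\mathbb P_{z,\theta}(N\le z+t\mid N>z)\le\gamma^{1/8}(t/\gamma)^{1/2}\le1/2$. Hence $\wc_\theta(N)\ge t/2$.
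\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Sum}]
Apply Lemma~\ref{Lemma:CUSUM}(c) with $x=\sqrt{L/p}/2$ to each sign. This shows that, at any given time, the threshold is reached under the null with probability at most $2\gamma^{-7/2}\le1/(4\gamma)$. Lemma~\ref{Lemma:Renewal} gives the patience bound.

Let $t:=\lceil(8+4\lambda)/b^2\rceil$. By Lemma~\ref{Lemma:CUSUM}(b), the null mean of the sum at time $t$ is at least $2pe_b-\sqrt{pL}$. By the same lemma, a drift $u$ with $|u|\le b/4$ raises the mean of $R^j_{t,b}+R^j_{t,-b}$ by
\[
\sum_{h=1}^t\frac b{\sqrt h}\Bigl\{\Psi\Bigl(u\sqrt h-\frac{b\sqrt h}2\Bigr)+\Psi\Bigl(-u\sqrt h-\frac{b\sqrt h}2\Bigr)-2\Psi\Bigl(-\frac{b\sqrt h}2\Bigr)\Bigr\}.
\]
Since $\Psi''=\phi$, every term is non-negative, and the terms with $h\le b^{-2}$ add up to at least $bu^2\phi(3/4)\sum_{h\le b^{-2}}\sqrt h\ge u^2/(5b^2)$. The total increase is thus at least $25\sqrt{pL}$, so under $\mathbb P_{0,\theta}$ the mean exceeds the threshold by at least $8\sqrt p$. The variance is at most $32p$ by Lemma~\ref{Lemma:CUSUM}(a). Chebyshev's inequality and Lemma~\ref{Lemma:Renewal} bound the delay by $2t$.
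\end{proof}

\subsection{Proofs from Section~\ref{SubSec:Known}}

Here the walk is univariate. For $x\ge0$ and $n\le\infty$, let $M_n(x):=\sup_{h\le n}(S_h-xh)$. The statistic at scale $b>0$ is $bM_n(b/2)$, so we may regard a test function as an increasing function of $M_n$.

The covering argument in Step~3 above would lose a constant factor in the exponent. The next proposition avoids this by raising the state in many small stages.

\begin{prop}
\label{Prop:Chain}
For each $\delta\in(0,1)$, there is $C_\delta$ with the following property. Let $a\in(0,1]$ and $t,T\in\mathbb N$ satisfy $a^2t\ge C_\delta$ and $T\ge2t$. For a test function $f$, let $F$ be the value of $f$ at the function $x\mapsto M_T(x\vee a)+t(a-x)_+$. Then $F\ge f_t$, and
\[
\sE_0(F-f_t)\le e^{(1+\delta)a^2t/2}\,\sE_0(f_T-f_t).
\]
\end{prop}

\begin{proof}
For $u\ge0$, let $M^u(x):=M_t(x\vee u)+t(u-x)_+$. Since $M_t$ is $t$-Lipschitz, $M^u$ increases with $u$, and $M^0=M_t$. In particular, $F\ge f(M^a)\ge f_t$.

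If $M_T(a)=M_t(a)$, then $M_T=M_t$ on $[a,\infty)$, so $F=f(M^a)$. Otherwise the maximum defining $M_T(a)$ is attained at some $h>t$. In that case $M_T(x)\ge M_T(a)+t(a-x)$ for $x<a$, so $F\le f_T$. In both cases,
\begin{equation}
\label{Eq:Split}
F-f_t\le\{f(M^a)-f_t\}+(f_T-f_t).
\end{equation}

Let $k:=\lceil64/\delta\rceil$ and $n:=\lceil t/k\rceil$, and assume that $C_\delta\ge9k^2$. Fix $u\in\{0,a/k,\ldots,(k-1)a/k\}$ and put $u':=u+a/k$. Let $\sigma$ be the almost surely unique maximiser of $S_h-uh$ over $h\le t$, and let $\mathcal H$ be generated by $\sigma$ and $(S_h)_{h\le\sigma}$. Both $M^u$ and $M^{u'}$ are $\mathcal H$-measurable. Define
\[
W_1:=\{S_t\ge M_t(u)+ut-3\sqrt t\},\qquad W_2:=\{S_{t+n}-S_t\ge4at/k\}.
\]
Given $\mathcal H$, the process $(S_{\sigma+h}-S_\sigma-uh)_{h\le t-\sigma}$ is a walk with drift $-u$ conditioned to stay negative. By Lemma~\ref{Lemma:Meander},
\[
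\sP_0(W_1\mid\mathcal H)\ge\tfrac1{16}\exp(-a^2t/2-a\sqrt t).
\]
The event $W_2$ is independent of $\mathcal F_t$, and $\sP_0(W_2)\ge\Phi(-4a\sqrt{t/k})\ge e^{-16a^2t/k}$.

Since $n\le2t/k$ and $3\sqrt t\le at/k$, on $W_1\cap W_2$ we have $S_{t+n}\ge M_t(u)+u'(t+n)$. For $x<u'$, this gives $M_T(x)\ge M_t(u')+t(u'-x)$, and hence $M_T\ge M^{u'}$. As $M_t\le M^u$ always, we deduce that
\[
\sE_0(f_T-f_t)\ge\tfrac1{16}\exp\Bigl(-\frac{a^2t}2-a\sqrt t-\frac{\delta a^2t}4\Bigr)\,\sE_0\{f(M^{u'})-f(M^u)\}.
\]
Summing over the $k$ values of $u$ and using~\eqref{Eq:Split} proves the result for large enough $C_\delta$.
\end{proof}

\begin{prop}
\label{Prop:SharpOne}
Fix $\delta\in(0,1/2)$ and $r\ge2$. Let $\mu>0$ and $t\in\mathbb N$ vary so that $m:=t\mu^2\to0$ and $\Lambda:=\log(1/m)=o(t)$, and put $T:=40t$. Then, uniformly over test functions,
\[
\sE_\mu(f_t)\le\Bigl[1+\frac{\{1+o(1)\}m}{2(r-1)(1-\delta)\Lambda}\Bigr]\|f_T\|_{L_r}.
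\]
\end{prop}

\begin{proof}
We may assume that $\|f_T\|_{L_r}=1$. Define
\[
a:=\sqrt{(1-\delta)\Lambda/t}\to0,\qquad\varepsilon:=\mu/a\to0,\qquad\Gamma:=m^{-(1-\delta^2)/2}.
\]
We have to show that $\sE_\mu(f_t)\le1+\{1+o(1)\}\varepsilon^2/\{2(r-1)\}$. Take $F$ from Proposition~\ref{Prop:Chain}. Applying that proposition to $f$ and to $f^2$ gives, eventually,
\begin{equation}
\label{Eq:FBounds}
\sE_0(F-f_t)\le\Gamma\,\sE_0(f_T-f_t),\qquad\|F\|_{L_2}\le\Gamma^{1/2}\le m^{-1/4}.
\end{equation}

\medskip
\underline{Step 1: the steep faces.} Consider the least concave majorant of a walk with a continuous increment distribution, stopped at an independent time that is at least $h$ with probability $\rho^h$. The lengths and increments of its faces form a Poisson process with intensity $h^{-1}\rho^h\sP(S_h\in dx)$ \citep{AP2011}.

Let $\tau$ maximise $S_h-ah$ over $h\in\mathbb N_0$. Under a drift $u\in\{0,\mu\}$ it is finite, and once the stopping time exceeds $\tau$, the faces of slope greater than $a$ are those in $[0,\tau]$. Denote their lengths by $h_i$ and their increments by $ah_i+y_i$. Letting $\rho\uparrow1$, we see that the pairs $(h_i,y_i)$ form a Poisson process on $\mathbb N\times(0,\infty)$ with finite intensity
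\[
\nu_u(h,dy):=h^{-3/2}\phi\Bigl(\frac{y+(a-u)h}{\sqrt h}\Bigr)\,dy.
\]

We have $\tau=\sum_ih_i$ and $M_\infty(x)=\sum_i\{y_i-(x-a)h_i\}_+$ for $x\ge a$. On $\{\tau\le T\}$, the functions $M_T$ and $M_\infty$ agree on $[a,\infty)$. Hence $F\mathbbm 1_{\{\tau\le T\}}$ is a function of the pairs $(h_i,y_i)$ that decreases in each $h_i$. Given $\mathcal Y:=\sigma(\{y_i\})$, the lengths are independent. They are stochastically larger under $\sP_\mu$ than under $\sP_0$, because $d\nu_\mu/d\nu_0=\exp\{\mu y+(a\mu-\mu^2/2)h\}$ increases in $h$. Therefore
\begin{equation}
\label{Eq:Shorten}
\sE_\mu(F\mathbbm 1_{\{\tau\le T\}})\le\sE_0(qF),
\end{equation}
where $q$ is the likelihood ratio on $\mathcal Y$. Explicitly, $q=\sE_0(e^\xi\mid\mathcal Y)/\sE_0(e^\xi)$, with $\xi:=\mu S_\tau-\mu^2\tau/2\ge0$.

An exponential martingale shows that $\sP_\mu(\tau>T)\le e^{-(a-\mu)^2T/2}$, which is eventually at most $m^8$. Let $\ell:=e^{\mu S_T-T\mu^2/2}$, and note that $\|\ell-1\|_{L_k}=O(\sqrt m)$ for every fixed $k$. Since $F$ is $\mathcal F_T$-measurable, two applications of the Cauchy--Schwarz inequality give
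\begin{equation}
\label{Eq:LongTail}
\sE_\mu(F\mathbbm 1_{\{\tau>T\}})\le\|F\|_{L_2}\{\sE_0(\ell^3)\,\sP_\mu(\tau>T)\}^{1/4}=O(m^{7/4})=o(\varepsilon^2).
\end{equation}

\medskip
\underline{Step 2: the size of $q$.} Let $V:=aS_\tau\ge a^2\tau$. Using $e^x-1\le xe^x$ and $\mathbbm 1_{\{S_h>ah\}}\le e^{3a(S_h-ah)/4}$, we find that
\[
\log\sE_0e^{V/4}=\sum_{h\ge1}\frac1h\sE_0\bigl\{(e^{aS_h/4}-1)\mathbbm 1_{\{S_h>ah\}}\bigr\}\le\sum_{h\ge1}\frac{a(ah+\sqrt h)}{4h}e^{-a^2h/4}\le2.
\]
Since $|\xi-\varepsilon V|\le\varepsilon^2V/2$, a Taylor expansion shows that, for every fixed $k$,
\begin{equation}
\label{Eq:qExpansion}
\bigl\|q-1-\varepsilon\{\sE_0(V\mid\mathcal Y)-\sE_0V\}\bigr\|_{L_k}=O(\varepsilon^2),\qquad\|q-1\|_{L_k}=O(\varepsilon).
\end{equation}
Moreover, $q\ge1/\sE_0(e^\xi)\ge1/2$ eventually.

In the variables $x=a^2h$ and $v=ay$, the variance formula for Poisson sums gives
\[
\mathrm{Var}_0\{\sE_0(V\mid\mathcal Y)\}=\int_0^\infty\frac{A_1(v)^2}{A_0(v)}\,dv,\qquad A_k(v):=a^2\sum_{x\in a^2\mathbb N}\frac{(x+v)^k}{x^{3/2}}\phi\Bigl(\frac{x+v}{\sqrt x}\Bigr).
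\]
Now $\phi\{(x+v)/\sqrt x\}=e^{-2v}\phi\{(x-v)/\sqrt x\}$, and $x\mapsto vx^{-3/2}\phi\{(x-v)/\sqrt x\}$ is an inverse Gaussian density with mean $v$. As $a\to0$, the Riemann sums therefore satisfy $A_0(v)\to e^{-2v}/v$ and $A_1(v)\to2e^{-2v}$. Furthermore,
\[
\frac{A_1(v)^2}{A_0(v)}\le A_2(v)\le Ce^{-v/2}a^2\sum_{x\in a^2\mathbb N}x^{-1/2}e^{-x/4}\le Ce^{-v/2}.
\]
By dominated convergence, the variance tends to $\int_0^\infty4ve^{-2v}\,dv=1$. Thus $\sE_0(q-1)^2=\{1+o(1)\}\varepsilon^2$. With $r':=r/(r-1)$, a third-order Taylor expansion of $q^{r'}$ on $[1/2,\infty)$, together with~\eqref{Eq:qExpansion}, yields
\begin{equation}
\label{Eq:qNorm}
\sE_0(qf_T)\le\|q\|_{L_{r'}}=1+\frac{\{1+o(1)\}\varepsilon^2}{2(r-1)}.
\end{equation}

\medskip
\underline{Step 3: conclusion.} By~\eqref{Eq:Shorten} and~\eqref{Eq:LongTail},
\begin{align*}
\sE_\mu(f_t)&\le\sE_0(qF)-\sE_0\{\ell(F-f_t)\}+o(\varepsilon^2)\\
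&=\sE_0(qf_T)-\sE_0\{q(f_T-f_t)\}+\sE_0\{(q-\ell)(F-f_t)\}+o(\varepsilon^2)\\
&\le\sE_0(qf_T)+\sE_0\Bigl\{\Bigl(q-\ell-\frac1{2\Gamma}\Bigr)_+F\Bigr\}+o(\varepsilon^2),
\end{align*}
where the last line uses $q\ge1/2$ and~\eqref{Eq:FBounds}. For a fixed integer $k\ge4/\delta^2$, the middle term in the last line is at most
\[
(2\Gamma)^k\|q-\ell\|_{L_{2k+2}}^{k+1}\|F\|_{L_2}=O(m^{k\delta^2/2-1/4})=o(\varepsilon^2).
\]
The result now follows from~\eqref{Eq:qNorm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}]
Fix $\delta\in(0,1/3)$ and write $\mu:=\vartheta/\sqrt p$. The assumptions imply that $L\to\infty$ and $L=o(p)$.

\underline{Lower bound.} Let $t:=\lfloor2(1-3\delta)L\lambda/\vartheta^2\rfloor$. Then $m=t\mu^2\sim2(1-3\delta)\lambda e^{-\lambda}$, so $\Lambda\sim\lambda=o(t)$. Also, $\log t=o(L)$. Given $N\in\mathcal M^+(\gamma)$, take $f$ from Lemma~\ref{Lemma:Reduction} with $T=40t$. Proposition~\ref{Prop:SharpOne} with $r=1+1/\delta$ and Lemma~\ref{Lemma:Tensor} give
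\[
t\,\sE_\theta(f_t)\le t\exp\Bigl[\{1+o(1)\}\frac{\delta(1-3\delta)}{1-\delta}L\Bigr]\Bigl(\frac{80t}\gamma\Bigr)^{\delta/(1+\delta)}.
\]
This tends to zero, because $(1-3\delta)(1+\delta)<1-\delta$. Hence $\wc_\theta(N)\ge\{1-o(1)\}t$, uniformly in $N$.

\underline{Upper bound.} Let $b:=(1-\delta)\vartheta\sqrt{2/L}\to0$, and stop when
\[
\sum_{j=1}^pR^j_{n,b}\ge pe_b+(1+\delta/2)\sqrt{2pL}.
\]
By Lemma~\ref{Lemma:CUSUM}(c) with $x=\sqrt{2L/p}$, this event has null probability at most $\gamma^{-1-\delta+o(1)}$ at every time. By Lemma~\ref{Lemma:Renewal}, the patience is eventually at least $\gamma$.

Now let $t:=\lceil4\lambda/b^2\rceil$. By Lemma~\ref{Lemma:CUSUM}(b) and the convexity of $\Psi$,
\[
\mathbb E_{0,\theta}(R^j_{t,b})\ge e_b-\frac2\lambda\sqrt{\frac Lp}+b\mu\sum_{h=1}^t\Phi\Bigl(-\frac{b\sqrt h}2\Bigr)=e_b+\frac{1+o(1)}{1-\delta}\sqrt{\frac{2L}p},
\]
where we used $b^2\sum_{h\le t}\Phi(-b\sqrt h/2)\to\int_0^\infty\Phi(-\sqrt x/2)\,dx=2$. The mean of the sum at time $t$ therefore exceeds the threshold by at least $\{\delta/2-o(1)\}\sqrt{2pL}$. Since $\mu=o(b)$, its variance is eventually at most $8p$. By Chebyshev's inequality and Lemma~\ref{Lemma:Renewal}, the delay is at most $\{1+o(1)\}t\sim2(1-\delta)^{-2}L\lambda/\vartheta^2$.

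Letting $\delta\to0$ sufficiently slowly completes the proof.
\end{proof}

\section{Auxiliary results}
\label{Sec:Aux}

The choice of time window in the first lemma follows \citet{Lai1998}.

\begin{lemma}
\label{Lemma:Reduction}
Let $N\in\mathcal M_d(\gamma)$, and let $t,T\in\mathbb N$ satisfy $t\le T<\gamma/2$. There is a test function $f\le1$, involving only the statistics used by $N$, such that $\sE_0(f_T)\le2T/\gamma$ and, for every $\theta$,
\[
\wc_\theta(N)\ge t\{1-t\,\sE_\theta(f_t)\}.
\]
If $N$ is homogeneous, then the same bound holds for $\mathbb E_{0,\theta}(N)$.
\end{lemma}

\begin{proof}
There is $z_0\in2T\mathbb N_0$ with $\mathbb P_0(N>z_0)>0$ and $\mathbb P_0(N\le z_0+2T\mid N>z_0)\le2T/\gamma$. Indeed, otherwise $\mathbb E_0(N)<2T\sum_{i\ge0}(1-2T/\gamma)^i=\gamma$. Set $z:=z_0+T$ and $f:=t^{-1}\sum_{n=1}^t\mathbbm 1_{U_{z+n}}$.

For $n\in[t]$, the state $\bR_{z+n}$ is at least the state computed from the latest $T$ observations alone. These observations are independent of $\{N>z_0\}$. Hence $\sP_0(\tilde\bR_T\in U_{z+n})\le2T/\gamma$, which proves the first claim.

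Since $\mathbb P_0(N>z)>0$, none of $U_1,\ldots,U_z$ contains the zero state. If $X_1=\cdots=X_z=0$, there is therefore no alarm by time $z$, and $\bR_{z+n}$ has the law of $\tilde\bR_n\le\tilde\bR_t$ under $\sP_\theta$. By a union bound, the probability that $N>z+t$ after this history is at least $1-t\,\sE_\theta(f_t)$.

It remains to pass to a set of histories of positive probability. If $N$ involves finitely many $v$, then all histories close enough to zero yield the same statistics as the zero history. If instead the alarm sets are closed, then $\{N>z+t\}$ is open, so by Fatou's lemma its conditional probability is a lower semi-continuous function of the history. In either case, the essential supremum is at least the value at zero. For homogeneous $N$, the same union bound applies directly to a change at time zero.
\end{proof}

The next lemma is the usual tensorisation argument for norm inequalities, restricted to increasing functions.

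\begin{lemma}
\label{Lemma:Tensor}
Let $r\ge1$. Suppose that for each block $B$ there are a prior $\pi_B$ and a constant $\kappa_B$ such that $\int\sE_\theta(f_t)\,d\pi_B(\theta)\le\kappa_B\|f_T\|_{L_r}$ for all test functions on $B$. Then the same inequality holds for test functions of the full state, with the prior $\bigotimes_B\pi_B$ and the constant $\prod_B\kappa_B$.
\end{lemma}

\begin{proof}
The blocks are independent, both under the null and under the mixture. Fix the states of all blocks but one, and apply the hypothesis to that block. The resulting $L_r$-norm is a test function of the other blocks. The claim follows by induction and Fubini's theorem.
\end{proof}

\begin{lemma}
\label{Lemma:Renewal}
Let $N$ be a homogeneous monotone procedure with alarm set $U$. If $\mathbb P_0(\bR_n\in U)\le1/(4\gamma)$ for all $n$, then $\mathbb E_0(N)\ge\gamma$. For every $t\in\mathbb N$, we have $\wc_\theta(N)\le t/\mathbb P_{0,\theta}(\bR_t\in U)$.
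\end{lemma}

\begin{proof}
A union bound gives $\mathbb P_0(N>2\gamma)\ge1/2$, and hence the first claim. For the second, divide the observations after time $z$ into consecutive batches of length $t$. Whatever the history, the state at the end of a batch is at least the state computed from that batch alone. These batch states are independent, and each lies in $U$ with probability $\mathbb P_{0,\theta}(\bR_t\in U)$.
\end{proof}

\begin{lemma}
\label{Lemma:CUSUM}
For a univariate walk and $b>0$, let $Q_n:=\sup_{h\le n}(bS_h-b^2h/2)$, so that $e_b=\sE_0(Q_\infty)$. Let $\Psi(x):=x\Phi(x)+\phi(x)$.
\begin{itemize}
\item[(a)] We have $\sP_0(Q_\infty>x)\le e^{-x}$ for $x\ge0$. If $u\le b/4$, then $\sE_u(Q_n^2)\le8$.
\item[(b)] We have $\sE_u(Q_n)=\sum_{h=1}^nbh^{-1/2}\Psi\{(u-b/2)\sqrt h\}$, and $e_b-\sE_0(Q_n)\le8(nb^2)^{-1}e^{-nb^2/8}$.
\item[(c)] The quantity $\log\sE_0e^{x(Q_\infty-e_b)}$ is at most $2x^2$ for $x\in[0,1/2]$, and equals $\{1+o(1)\}x^2/2$ as $b,x\to0$.
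\end{itemize}
\end{lemma}

\begin{proof}
(a) The process $e^{bS_h-b^2h/2}$ is a martingale under $\sP_0$, and its square root is a supermartingale under $\sP_u$ when $u\le b/4$. The maximal inequality gives the tail bounds $e^{-x}$ and $e^{-x/2}$ respectively.

(b) The identity is Kac's formula $\sE\max_{h\le n}Z_h=\sum_{h=1}^nh^{-1}\sE(Z_h)_+$, which holds for any integrable random walk $(Z_h)$ started from zero \citep[see][]{Spitzer1956}. Since $x_+\le e^{x/2}$, the $h$th term is at most $h^{-1}e^{-hb^2/8}$ when $u=0$. Summing over $h>n$ gives the bound.

(c) By (a), the quantity is at most $\sE_0(e^{xQ_\infty}-1-xQ_\infty)\le x^2/(1-x)$. Next, $Q_\infty$ has the law of the maximum over the grid $b^2\mathbb N_0$ of a Brownian motion with drift $-1/2$, so it converges in distribution to a standard exponential variable as $b\to0$. By (a), its variance tends to one and the third-order remainder in the Taylor expansion in $x$ is $O(|x|^3)$, uniformly in $b$.
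\end{proof}

\begin{lemma}
\label{Lemma:Meander}
For $n\in\mathbb N_0$, let $H_n:=\{S_1<0,\ldots,S_n<0\}$. Then, for every $u\ge0$,
\[
\sP_{-u}(S_n\ge-3\sqrt n\mid H_n)\ge\tfrac1{16}\exp(-u^2n/2-u\sqrt n).
\]
\end{lemma}

\begin{proof}
Assume that $n\ge1$. We use three classical facts \citep[Sections~XII.7 and~XVIII.5]{Feller1971}. The first is Sparre Andersen's identity
\[
\sum_{k\ge0}\rho^k\,\sP(H_k)=\exp\Bigl\{\sum_{h\ge1}\frac{\rho^h}h\sP(S_h<0)\Bigr\},\qquad0\le\rho<1.
\]
The second is its consequence $\sP_0(H_n)=4^{-n}\binom{2n}n\ge1/(2\sqrt n)$. The third is that, under $\sP_0$, the first ascending ladder height has mean $1/\sqrt2$.

By optional stopping, $\sE_0(-S_n\mathbbm 1_{H_n})\le1/\sqrt2$. Markov's inequality then gives $\sP_0(H_n,\,S_n\ge-3\sqrt n)\ge1/(4\sqrt n)$. On $H_n$, the likelihood ratio of $\sP_{-u}$ to $\sP_0$ is at least $e^{-u^2n/2}$, so
\[
\sP_{-u}(H_n,\,S_n\ge-3\sqrt n)\ge\frac{e^{-u^2n/2}}{4\sqrt n}.
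\]
Now take $\rho=e^{-1/n}$ in the identity, and use $\Phi(u\sqrt h)\le1/2+u\sqrt{h/(2\pi)}$ and $\sum_h\rho^hh^{-1/2}\le\sqrt{\pi n}$. This yields
\[
\frac ne\,\sP_{-u}(H_n)\le(1-\rho)^{-1/2}e^{u\sqrt n}\le\sqrt{2n}\,e^{u\sqrt n}.
\]
Thus $\sP_{-u}(H_n)\le4e^{u\sqrt n}/\sqrt n$, and the result follows on dividing.
\end{proof}

\end{document}
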